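# On compact manifolds where unbiased estimation is generically no better than guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intrinsic Cramér-Rao bounds (CRB's) in (N. Boumal, *On intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds*, 2013) concern unbiased estimators. We ask how far they can be improved when a parameter on a compact manifold is observed through a smooth map in white Gaussian noise of level $\sigma$. The CRB is then of order $\sigma^2$.

Suppose the squared distance functions of the manifold satisfy a common linear differential equation near each point. We prove that, for a Baire-generic map and every $\sigma$, the variance of every unbiased estimator is at least a positive constant depending only on the manifold. On a homogeneous manifold, it equals the variance of a uniform random guess. This covers all compact Riemannian products, $\mathrm{SO}(n)$ for $n\ge4$, real Grassmannians of rank at least 3 and complex Grassmannians of rank at least 2. If a prescribed superpolynomially small bias is allowed, the average variance still generically exceeds $\sigma/\log(1/\sigma)$ along a sequence $\sigma\to0$.

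These thresholds are sharp. On spheres and on the remaining rotation groups and Grassmannians, including that of real 2-planes, every embedding admits, for small $\sigma$, a randomized unbiased estimator attaining the CRB up to $O(\sigma^4)$.

**Keywords:** Cramér-Rao bounds, intrinsic bias, existence of unbiased estimators, cut locus, product manifolds, Grassmann manifold, synchronization.

## I. Introduction

A CRB describes the best accuracy of unbiased estimators only if some unbiased estimator comes close to it. We show that, on a compact manifold, this can depend on the global geometry of the distance function, however small the noise.

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\ge1$, with distance $d$ and volume normalized to 1. It plays the role of the submanifold or quotient $\bar{\mathcal P}$ of [1]. The measurement is

$$y=X(\theta)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_D),\tag{1}$$

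where $X\in C^\infty(M,\mathbb R^D)$ is known and is called the model. The Fisher information is $F=\sigma^{-2}\,\mathrm dX^\top\mathrm dX$. An estimator $\hat\theta$ may be randomized, so it is a Markov kernel $K(y,dt)$ from $\mathbb R^D$ to $M$. Its bias, covariance and variance are

$$b(\theta)=\mathbb E_\theta\,\mathrm{Log}_\theta\hat\theta,\qquad C(\theta)=\mathbb E_\theta\,(\mathrm{Log}_\theta\hat\theta)^{\otimes2},\qquad \mathrm{var}(\theta)=\mathbb E_\theta\, d^2(\theta,\hat\theta).$$

On the cut locus, $\mathrm{Log}$ is any Borel choice of a shortest vector. The estimator is unbiased if $b(\theta)=0$ for all $\theta$, as in [1, eq. (4)].

Building on Smith [2], Boumal [1] gives large-SNR bounds $C\succeq F^{-1}+{}$curvature terms, expressed in a basis of a parent space. In (1), the curvature terms are $O(\sigma^4)$. The passage to the parent space preserves traces and the semidefinite order, so we work on $M$ directly.

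Earlier intrinsic bounds are due to Hendriks [3] and to Oller and Corcuera [4]. Recent geometric refinements such as [5] modify the second-order term. The closest work on existence is by Somekh-Baruch, Leshem and Saligrama [6]; see also [7]. They show that, for mutually absolutely continuous measurement laws, an estimator confined to a compact parameter set with more than one point cannot be unbiased for the Euclidean mean. Their extreme-point argument does not apply to intrinsic bias on a closed manifold, where symmetric models often have accurate unbiased estimators.

Work on Fréchet means has shown that probability mass near the cut locus alters the Hessian of the mean squared distance [8], [9]. We use that effect to cancel bias. Our lower bounds apply when the cut locus cannot supply all the corrections required. To our knowledge, these lower bounds and the resulting classification of Grassmannians are new.

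Write $u_t(\theta)=\frac12d^2(\theta,t)$. This function is Lipschitz, and $\operatorname{grad}u_t(\theta)=-\mathrm{Log}_\theta t$ for almost every $\theta$. We distinguish two kinds of manifolds.

- $M$ is **degenerate** if, near each point, there is a linear differential operator $\mathcal A$ with smooth coefficients, whose principal symbol at that point is nonzero, such that $\mathcal Au_t=0$ as a distribution for all $t\in M$.
- $M$ is **invertible** if it is homogeneous and there exist $k$ and $c$ with the following property. For every smooth $f$, some continuous $h$ satisfies

$$\int h=0,\qquad \|h\|_\infty\le c\|f\|_{C^k},\qquad \int u_t(\theta)h(t)\,dt=f(\theta)+\text{const}.\tag{2}$$

A property holds for *generic* $X$ if it holds on a countable intersection of dense open subsets of $C^\infty(M,\mathbb R^D)$. Embeddings form an open set, so every embedding is a limit of embeddings with that property.

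Sections II and III prove the lower bounds on degenerate manifolds. Section IV shows that the CRB is attained on invertible ones. Section V classifies the examples. The letter $c$ denotes positive constants that may change from line to line.

## II. Unbiased estimators on degenerate manifolds

Let $M$ be degenerate. Near any point, we can choose a real coordinate function $\varphi$ such that the principal symbol of $\mathcal A$, evaluated at $\mathrm d\varphi$, does not vanish. Call this value $s(\theta)$, and let $r\ge1$ be the order of $\mathcal A$. After shrinking the neighborhood $U$, we may extend $\varphi$ smoothly to $M$. We call $(U,\varphi)$ a *patch*. Finitely many patches cover $M$.

The first lemma says that $\mathrm{Log}_\theta t$ has almost no component oscillating along $\varphi$. Its proof is the standard argument for noncharacteristic directions [10, §8.3].

**Lemma 1.** *Fix a patch, a compact subset of $U$ and $N\ge1$. For all smooth vector fields $V$ supported in that subset, all $t\in M$ and all real $\lambda$ with $|\lambda|\ge1$,*

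$$\Big|\int e^{i\lambda\varphi}\langle V,\mathrm{Log}_\theta t\rangle\,d\theta\Big|\le c\,|\lambda|^{1-N}\|V\|_{C^{rN+1}}.$$

*Proof:* The integral equals $\int u_te^{i\lambda\varphi}a\,d\theta$, where $a=\operatorname{div}V+i\lambda\,\mathrm d\varphi(V)$. The transpose of $\mathcal A$ satisfies

$$\mathcal A^\top(e^{i\lambda\varphi}g)=(-i\lambda)^re^{i\lambda\varphi}\,(sg+\lambda^{-1}E_\lambda g).$$

Here $E_\lambda$ has order at most $r$, and its coefficients and their derivatives are bounded on the compact subset, uniformly in $|\lambda|\ge1$. Take $g=a/s$. Since $\mathcal Au_t=0$,

$$\int u_te^{i\lambda\varphi}a\,d\theta=-\lambda^{-1}\int u_te^{i\lambda\varphi}E_\lambda(a/s)\,d\theta.$$

Iterate $N$ times and use that $u_t$ is uniformly bounded. ■

Let $p_\sigma$ be the density of $\sigma\xi$. For an estimator $K$, define

$$\Phi(x,\theta)=\iint \mathrm{Log}_\theta(t)\,K(y,dt)\,p_\sigma(y-x)\,dy,\qquad x\in\mathbb R^D.$$

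Then $b(\theta)=\Phi(X(\theta),\theta)$. As the Gaussian convolution of a bounded function, $\Phi(\cdot,\theta)$ is real analytic, and $|\partial_x^\alpha\Phi|\le c_\alpha\sigma^{-|\alpha|}$. For a smooth vector field $V$, put

$$B_{\alpha,V}(X,\sigma,K)=\int\langle V(\theta),(\partial_x^\alpha\Phi)(X(\theta),\theta)\rangle\,d\theta.$$

We give kernels the weak-* topology of the dual of the separable space $L^1(\mathbb R^D;C(M))$. Since $M$ is compact, Markov kernels form a sequentially compact set. The quantity $B_{\alpha,V}$ is the pairing of $K$ with

$$(y,t)\mapsto\int\langle V,\mathrm{Log}_\theta t\rangle\,\partial_x^\alpha p_\sigma(y-x)\big|_{x=X(\theta)}\,d\theta.$$

This function is continuous in $t$, by integration by parts. It depends continuously on $(X,\sigma)$ in $L^1(\mathbb R^D;C(M))$. Hence $B_{\alpha,V}$ is jointly continuous in $(X,\sigma,K)$. The same holds for $\int\mathrm{var}(\theta)\,d\theta$.

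Fix rationally independent reals $\omega_1,\dots,\omega_D$. We perturb a model $X_0$ by a small, fast ripple:

$$X_{\delta,\lambda}=X_0+\delta\,\big(\cos(\lambda\omega_1\varphi),\dots,\cos(\lambda\omega_D\varphi)\big).\tag{3}$$

**Lemma 2.** *Fix $X_0$, a patch, a smooth field $V$ compactly supported in $U$, a multi-index $\alpha$ and $N\ge1$. There is a constant $c$ such that, for all $0<\delta\le\sigma$, all $\lambda\ge c$ and every $K$,*

$$|B_{\alpha,V}(X_0,\sigma,K)|\le c\,\delta^{-|\alpha|}\Big(\|b\|_{L^\infty}+(\delta/\sigma)^{|\alpha|+1}+\lambda^{1-N}(1+1/\sigma)^{rN+D+1}\Big),$$

*where $b$ is the bias of $K$ in the model $X_{\delta,\lambda}$.*

*Proof:* Taylor's formula gives

$$b(\theta)=\sum_{|\gamma|\le|\alpha|}\frac{\delta^{|\gamma|}}{\gamma!}\prod_j\cos^{\gamma_j}(\lambda\omega_j\varphi)\;(\partial_x^\gamma\Phi)(X_0(\theta),\theta)+O\big((\delta/\sigma)^{|\alpha|+1}\big).$$

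Pair this with $V$, multiply by $e^{-i\lambda\langle\alpha,\omega\rangle\varphi}$ and integrate. Expanding the cosines produces the frequencies $\lambda\langle\nu-\alpha,\omega\rangle$, with $\nu\in\mathbb Z^D$ and $|\nu_j|\le\gamma_j$. A frequency vanishes only if $\nu=\alpha$, which forces $\gamma=\alpha$. That term is $(\delta/2)^{|\alpha|}B_{\alpha,V}(X_0,\sigma,K)/\alpha!$.

Every other frequency is a fixed nonzero multiple of $\lambda$. For each $(y,t)$, apply Lemma 1 to the field $V(\theta)\,\partial_x^\gamma p_\sigma(y-x)|_{x=X_0(\theta)}$. Since $X_0$ is bounded, the integral over $y$ of its $C^{rN+1}$ norm is at most $c\,\sigma^{-|\gamma|}(1+1/\sigma)^{rN+D+1}$. Finally, $(\delta/\sigma)^{|\gamma|}\le1$. ■

**Theorem 3 (unbiased estimators are blind).** *Let $M$ be degenerate. For generic $X$, the following holds for every $\sigma>0$, every unbiased estimator and every $\theta$: the quantity $\mathbb E_\theta\,d^2(\theta',\hat\theta)$ does not depend on $\theta'\in M$. Consequently,*

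$$\mathrm{var}(\theta)\ \ge\ v_M:=\min_{t\in M}\int d^2(\theta',t)\,d\theta'>0,\tag{4}$$

*with equality if $M$ is homogeneous.*

*Proof:* For each patch in a finite cover, choose a countable family of smooth fields, compactly supported in $U$ and dense in $L^1(U)$. For such a field $V$, a point $x\in\mathbb Q^D$ and an integer $j\ge1$, let $\mathcal E$ be the set of models $X$ for which there exist $\sigma\in[1/j,j]$ and $K$ with

$$b=0\ \text{ almost everywhere},\qquad\Big|\int\langle V,\Phi(x,\theta)\rangle\,d\theta\Big|\ge1/j.\tag{5}$$

The first condition means that $B_{0,W}(X,\sigma,K)=0$ for all smooth $W$. The second integral is $B_{0,V}$ at the constant model $x$. Compactness and joint continuity therefore show that $\mathcal E$ is closed.

Suppose $\mathcal E$ has an interior point $X_0$. It then contains a $C^k$ ball around $X_0$, for some $k$. With $\delta=\lambda^{-k-1}$, the model (3) lies in $\mathcal E$ for large $\lambda$. Let $(\sigma_\lambda,K_\lambda)$ satisfy (5) for that model, and pass to a subsequential limit $(\sigma,K)$ as $\lambda\to\infty$.

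Take any $\alpha$ and any smooth $W$ compactly supported in $U$. Lemma 2 with $N>(k+1)|\alpha|+1$ gives $B_{\alpha,W}(X_0,\sigma,K)=0$. Thus, for almost every $\theta\in U$, all derivatives of the analytic function $\Phi(\cdot,\theta)$ vanish at $X_0(\theta)$. That function is then identically zero. This contradicts the inequality in (5), which passes to the limit.

So each $\mathcal E$ is nowhere dense. Let $X$ lie outside their countable union, and let $K$ be unbiased. Then $\int\langle V,\Phi(x,\cdot)\rangle=0$ for all the chosen $V$ and all rational $x$, hence for all $x$ by continuity. Take $x=X(\theta)$. The Lipschitz function $\theta'\mapsto\mathbb E_\theta\,d^2(\theta',\hat\theta)$ has weak gradient $-2\Phi(x,\theta')=0$, so it is constant. Averaging over $\theta'$ gives (4). If $M$ is homogeneous, the integral in (4) does not depend on $t$. ■

On a homogeneous manifold, the uniform random guess is unbiased, because $\int u_t(\theta)\,dt$ is constant. So (4) is attained there and cannot be improved. For an embedding, it exceeds $\operatorname{trace}(F^{-1})$ by a factor of order $\sigma^{-2}$.

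## III. Allowing a small bias

The CRB can remain far too low when the bias is only required to be very small.

Let $\iota$ be the injectivity radius of $M$. Fix a smooth function $\zeta:M\times M\to[0,1]$, equal to 1 where $d\le\iota/3$ and to 0 where $d\ge\iota/2$. Then $\zeta(\theta,t)\,\mathrm{Log}_\theta t$ is smooth.

**Theorem 4 (lower bound with small bias).** *Let $M$ be degenerate. Fix a function $\varepsilon(\sigma)\ge0$ which is $O(\sigma^N)$ for every $N$ as $\sigma\to0$. For generic $X$, there are arbitrarily small $\sigma$ at which every estimator with $\|b\|_{L^\infty}\le\varepsilon(\sigma)$ satisfies*

$$\int\mathrm{var}(\theta)\,d\theta>\frac{\sigma}{\log(1/\sigma)}.\tag{6}$$

*Proof:* For $\sigma<1$, let $\mathcal O_\sigma$ be the set of models for which all such estimators satisfy (6). The bias constraint reads $|B_{0,V}|\le\varepsilon(\sigma)\|V\|_{L^1}$ for all smooth $V$. By compactness, $\mathcal O_\sigma$ is open. It suffices to prove that $\bigcup_{\sigma<1/j}\mathcal O_\sigma$ is dense for each $j$.

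Fix $X_0$, $k$ and a patch. In (3), take $\lambda=\sigma^{-r-1}$ and $\delta=\sigma^3\lambda^{-k}$, so that $X_{\delta,\lambda}\to X_0$ in $C^k$ as $\sigma\to0$. Suppose that $X_{\delta,\lambda}\notin\mathcal O_\sigma$ along a sequence $\sigma\to0$, and choose estimators witnessing this.

Let $\mathbb E^0_\theta$ denote expectation in the model $X_0$, whose score is $S=\sigma^{-1}\sum_j\xi_j\operatorname{grad}X_{0,j}$. Fix $\psi\in C_c^\infty(U)$ with $\int\psi=1$, and let $e_j$ be the $j$th unit multi-index. Lemma 2 with $N$ large gives

$$J:=\int\psi\,\mathbb E^0_\theta\langle S,\mathrm{Log}_\theta\hat\theta\rangle\,d\theta=\sum_jB_{e_j,\ \psi\operatorname{grad}X_{0,j}}(X_0,\sigma,K)\longrightarrow0.\tag{7}$$

We now evaluate $J$ differently. The measurement laws of the two models are $O(\delta/\sigma)=O(\sigma^2)$ apart in total variation. Hence, for small $\sigma$,

$$\int\mathbb E^0_\theta\,d^2(\theta,\hat\theta)\,d\theta\le2\sigma/\log(1/\sigma).\tag{8}$$

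Split $\mathrm{Log}=\zeta\,\mathrm{Log}+(1-\zeta)\,\mathrm{Log}$. By integration by parts in $\theta$, the first part contributes

$$-\int\mathbb E_\theta^0\big[\operatorname{div}_\theta(\psi\zeta\,\mathrm{Log}_\theta t)\big|_{t=\hat\theta}\big]\,d\theta.$$

The divergence is smooth in $(\theta,t)$ and equals $-m\psi(\theta)$ on the diagonal. By (8), this contribution tends to $m$.

The second part vanishes unless $d(\theta,\hat\theta)>\iota/3$. By (8), that event has average probability $O(\sigma/\log(1/\sigma))$. With $R=3\sqrt{\log(1/\sigma)}$, its contribution is at most

$$\frac c\sigma\Big(\frac{R\,\sigma}{\log(1/\sigma)}+\mathbb E\big[\,|\xi|\,\mathbf 1_{|\xi|>R}\big]\Big)\longrightarrow0$$

in absolute value. So $J\to m$, contradicting (7). ■

Superpolynomial decay of $\varepsilon$ cannot be replaced by any fixed power of $\sigma$. This follows from the classical iterated bias correction, which we record in the form needed in Section IV.

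**Lemma 5.** *Let $M$ be any compact manifold as in Section I, let $X$ be an embedding and let $N\ge2$. For small $\sigma$, there is an estimator with absolutely continuous laws such that $b=O(\sigma^{2N})$ and $C=F^{-1}+O(\sigma^4)$, uniformly on $M$. If $M$ is homogeneous, then $b$ is smooth and is $O(\sigma^{2N})$ in every $C^k$ norm.*

*Proof:* On a tubular neighborhood of $X(M)$, let $\Pi(y)\in M$ be the parameter whose image is nearest to $y$. Let $\chi$ be a smooth cutoff, compactly supported in that neighborhood and equal to 1 near $X(M)$. For smooth vector fields $v_j$ to be chosen, put

$$T(y)=\mathrm{Exp}_{\Pi(y)}\Big(-\sum_{j=1}^{N-1}\sigma^{2j}v_j(\Pi(y))\Big).$$

Output $T(y)$ with probability $\chi(y)$, and a uniform point otherwise. The uniform branch has probability $O(e^{-c/\sigma^2})$. It contributes no bias if $M$ is homogeneous.

In the other branch, split $\mathrm{Log}$ as before. The first part is the expectation of a smooth function of $(\theta,\sigma\xi,\sigma^2)$, compactly supported in $\sigma\xi$. Taylor expansion gives an asymptotic series in $\sigma^2$, valid in every $C^k$ norm, with no constant term. For $j<N$, the coefficient of $\sigma^{2j}$ is $-v_j$ plus a smooth field depending only on $v_1,\dots,v_{j-1}$. Choose the $v_j$ successively to cancel these coefficients.

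The second part is $\int(1-\zeta)\,q(\theta,t)\,\mathrm{Log}_\theta t\,dt$, where $q(\theta,\cdot)$ is the density of $T(y)$ weighted by $\chi$. The map $T$ is $\Pi$ followed by a diffeomorphism close to the identity. So $q$ is smooth, being obtained by integration over normal discs. If $d(\theta,T(y))\ge\iota/3$ and $y\in\operatorname{supp}\chi$, then $|y-X(\theta)|\ge c$. Hence $(1-\zeta)q$ and all its derivatives are $O(e^{-c/\sigma^2})$.

If $M$ is homogeneous, locally write $\theta=g_\theta o$, with $o$ fixed and $g_\theta$ a smooth family of isometries. The substitution $t=g_\theta t'$ turns $\mathrm{Log}_\theta t$ into $\mathrm dg_\theta\,\mathrm{Log}_ot'$. The second part is therefore smooth and exponentially small in every $C^k$ norm.

The same expansion gives $C=\sigma^2\,\mathrm d\Pi\,\mathrm d\Pi^\top+O(\sigma^4)$. On $X(M)$ we have $\mathrm d\Pi=(\mathrm dX^\top\mathrm dX)^{-1}\mathrm dX^\top$, so the leading term is $F^{-1}$. ■

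## IV. Attaining the bound on invertible manifolds

On an invertible manifold, a rare random guess can absorb the remaining bias exactly.

**Theorem 6 (the CRB is attained).** *Let $M$ be invertible and let $X$ be any smooth embedding. For all sufficiently small $\sigma$, there is a randomized unbiased estimator with $C=F^{-1}+O(\sigma^4)$, uniformly on $M$.*

*Proof:* Let $K$ be given by Lemma 5 with $N=2$, and let $b$ be its bias. Choose $\tau>0$ such that $\tau|X_j|<\pi/2$ on $M$ for all $j$. Put

$$a_j(\theta)=\sin(\tau X_j(\theta)),\qquad A_j(y)=e^{\tau^2\sigma^2/2}\sin(\tau y_j).$$

Then $\mathbb E_\theta A_j=a_j(\theta)$, and the gradients of the $a_j$ span every tangent space. With $G=\sum_j(\operatorname{grad}a_j)^{\otimes2}$ and $w_j=\langle\operatorname{grad}a_j,G^{-1}b\rangle$, we have

$$b=\sum_jw_j\operatorname{grad}a_j=\operatorname{grad}f_0+\sum_ja_j\operatorname{grad}f_j,$$

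where $f_0=\sum_ja_jw_j$ and $f_j=-w_j$. These functions are $O(\sigma^4)$ in every $C^k$ norm.

Let $h_j$ solve (2) for $f_j$, and put $h(y,t)=h_0(t)+\sum_jA_j(y)h_j(t)$. Then $\int h(y,t)\,dt=0$ and $\eta:=\sup|h|=O(\sigma^4)$. Cut loci have zero volume, so we may differentiate (2) at every $\theta$. This gives

$$\mathbb E_\theta\int \mathrm{Log}_\theta(t)\,h(y,t)\,dt=-b(\theta).$$

Once $\eta<1$, define

$$K'(y,dt)=(1-\eta)\big[K(y,dt)+h(y,t)\,dt\big]+\eta\,dt.$$

This kernel is nonnegative and has mass 1. Both the bracket and the uniform measure have zero bias, so $K'$ is unbiased. Its covariance differs from that of $K$ by $O(\eta)$. ■

## V. Examples

Let $\mathrm{Gr}_p(\mathbb F^n)$ be the Grassmannian of $p$-dimensional subspaces of $\mathbb F^n$, for $\mathbb F=\mathbb R$ or $\mathbb C$. By orthogonal complementation, we may assume $1\le p\le n/2$. Then $p$ is the rank. Spheres, Grassmannians and rotation groups carry their usual metrics.

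**Theorem 7 (classification).**

- *The following are degenerate: every Riemannian product of two compact manifolds of positive dimension, $\mathrm{SO}(n)$ for $n\ge4$, $\mathrm{Gr}_p(\mathbb R^n)$ for $p\ge3$, and $\mathrm{Gr}_p(\mathbb C^n)$ for $p\ge2$.*
- *The following are invertible: spheres, $\mathrm{SO}(2)$, $\mathrm{SO}(3)$, $\mathrm{Gr}_p(\mathbb R^n)$ for $p\le2$, and $\mathrm{Gr}_1(\mathbb C^n)$.*

The proof occupies this section. On a compact symmetric space, $L^2$ splits into irreducible components $H_\kappa$, on which invariant operators act as scalars [11]. Let $\Lambda_\kappa$ be the eigenvalue of $-\Delta$ and $\mu_\kappa$ that of the kernel $d^2$. We use two facts.

(a) If $|\mu_\kappa|\ge c\Lambda_\kappa^{-k}$ on all nonconstant components, for some $k$, then $M$ is invertible. To solve (2), divide each nonconstant component of $2f$ by $\mu_\kappa$ and apply the Sobolev embedding.

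(b) For every Weyl-invariant polynomial $P$, some invariant differential operator acts on the component of highest weight $l$ as $P(l+\rho)$. Here $\rho$ is the half-sum of positive roots, with multiplicities [11, Chs. II and V]. A nonzero invariant operator has nonzero principal symbol at every point.

### A. Products and synchronization

On $M_1\times M_2$, we have $u_t(\theta)=u_{t_1}(\theta_1)+u_{t_2}(\theta_2)$. A mixed second derivative annihilates every $u_t$, so the product is degenerate.

Consider anchored synchronization of rotations as in [1, §V-B], on a connected graph with $n_0\ge2$ unanchored nodes. Then $M=\mathrm{SO}(3)^{n_0}$ and $X=(R_iR_j^\top)_{\text{edges}}$. The maximum likelihood estimator is unbiased, because its error law is invariant under conjugation and no nonzero skew-symmetric $3\times3$ matrix is.

By Theorem 3, an arbitrarily small smooth change in $X$ forces every unbiased estimator to have variance $n_0(2\pi^2/3+4)$ at every noise level, even when the change is known. The CRB remains of order $\sigma^2$.

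### B. Rotation groups

Let $n\ge4$, and let $a_1,\dots,a_{\lfloor n/2\rfloor}\in[-\pi,\pi]$ be the rotation angles of $R\in\mathrm{SO}(n)$. Then $u_I(R)=\sum_ia_i^2$. By the Fourier series of $a^2$, this is a uniform limit of linear combinations of the class functions $s_k=\sum_i\cos(ka_i)$, $k\ge0$.

Multiply $s_k$ by the Weyl denominator. The exponents in the product are $w\rho\pm ke_i$, where $w$ is a signed permutation. By Weyl's character formula, every character in $s_k$ has a highest weight $l$ with $l+\rho$ of this form. There are at least two coordinates, so one coordinate of $l+\rho$ equals some $\pm\rho_j$.

Apply (b) to $P(x)=\prod_{i,j}(x_i^2-\rho_j^2)$. The resulting nonzero operator annihilates $u_I$ and its translates. Hence $\mathrm{SO}(n)$ is degenerate.

Up to scale, $\mathrm{SO}(2)$ is a circle and $\mathrm{SO}(3)$ is $\mathrm{Gr}_1(\mathbb R^4)$. Both are covered below.

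### C. Subspace estimation

Let $M=\mathrm{Gr}_p(\mathbb F^n)$ and $\beta=\dim_{\mathbb R}\mathbb F$. In terms of principal angles, $d^2=\sum_ia_i^2$. The components $H_\kappa$ are indexed by partitions $\kappa_1\ge\dots\ge\kappa_p\ge0$. They have highest weight $2\kappa$, and $\Lambda_\kappa\asymp\kappa_1^2$. For $\mathbb F=\mathbb R$ and $n=2p$, we merge the two components with last weight $\pm2\kappa_p$. A reflection exchanges them, so all kernels below act on them by the same scalar.

Write $(x)_k$ for the rising factorial and $[x]_\kappa=\prod_i(x-\beta(i-1)/2)_{\kappa_i}$. We use the known spectrum of the cosine transform ([12, Thm. 4.3]; see also [13]): for $\nu\ge0$, the kernel $\prod_i\cos^{2\nu}a_i$ acts on $H_\kappa$ by

$$N_\nu\,(-1)^{|\kappa|}\,\frac{[-\nu]_\kappa}{[\nu+\beta n/2]_\kappa},$$

where $N_\nu$ is the mean of the kernel. Differentiate at $\nu=0$. For $\kappa\ne0$, the integrable kernel $L=\sum_i\log\cos^2a_i$ has eigenvalue

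$$\ell_\kappa=(-1)^{|\kappa|+1}\,\frac{(\kappa_1-1)!}{[\beta n/2]_\kappa}\prod_{i\ge2}\big(-\beta(i-1)/2\big)_{\kappa_i}.\tag{9}$$

The next lemma transfers this formula to the squared distance.

**Lemma 8.** *Let $\kappa\neq0$. If $\ell_\kappa=0$, then $\mu_\kappa=0$. In all cases, $|\mu_\kappa|\ge c\,|\ell_\kappa|/\Lambda_\kappa$.*

*Proof:* Put $w(s)=1/(2s\sqrt{1-s})$. Comparing with the power series of $\arcsin^2$ gives

$$a^2=-\int_0^1\log(1-s\sin^2a)\,w(s)\,ds,\qquad0\le a\le\pi/2.\tag{10}$$

Let $P_t$ be the orthogonal projector onto $t$, and set $Q=P_t+(1-s)(I-P_t)$. If the columns of $Y_\theta$ form an orthonormal basis of $\theta$, then

$$\det(Y_\theta^*QY_\theta)=\prod_i(1-s\sin^2a_i).$$

Let $Z$ be a standard Gaussian $n\times p$ matrix over $\mathbb F$, and let $T_s(t,dt')$ be the law of $t'=\operatorname{span}(Q^{1/2}Z)$. We have

$$L(\theta,t')=\log|\det(Y_\theta^*Q^{1/2}Z)|^2-\log\det(Z^*QZ).$$

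The matrix $Y_\theta^*Q^{1/2}Z$ has the law of $(Y_\theta^*QY_\theta)^{1/2}$ times a square Gaussian matrix. Therefore

$$\int L(\theta,t')\,T_s(t,dt')=\log\det(Y_\theta^*QY_\theta)+\mathrm{const}(s).$$

Let $m_\kappa(s)$ be the eigenvalue of $T_s$. Integrate the last identity against an element of $H_\kappa$, which removes the constant. Then (10) and Fubini's theorem give

$$\mu_\kappa=-\int_0^1\ell_\kappa\,m_\kappa(s)\,w(s)\,ds.\tag{11}$$

This proves the first claim.

We next show that $m_\kappa(s)\ge0$. Integrating out the positive factor in the polar decomposition of $Q^{1/2}Z$ shows that the density of $T_s$ is proportional to $\det(Y_{t'}^*Q^{-1}Y_{t'})^{-\beta n/2}$, hence to $\det(I-sP_tP_{t'})^{-\beta n/2}$. For independent standard Gaussian vectors $g,g'$ in $\mathbb F^n=\mathbb R^{\beta n}$,

$$\det(I-sP_tP_{t'})^{-\beta/2}=\mathbb E\exp\big(\sqrt s\,\langle P_tg,P_{t'}g'\rangle_{\mathbb R}\big).$$

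Expanding the exponential shows that this kernel is positive semidefinite in $(t,t')$. So is its $n$th power, by the Schur product theorem. Thus $m_\kappa(s)\ge0$.

It remains to bound $m_\kappa(s)$ near $s=1$. Let $f_j$ be a real orthonormal basis of $H_\kappa$, and put $\phi(t,t')=\sum_jf_j(t)f_j(t')/\dim H_\kappa$. Then $m_\kappa(s)=\mathbb E\,\phi(t,t')$. By homogeneity,

$$\sum_jf_j^2=\dim H_\kappa,\qquad\sum_j|\operatorname{grad}f_j|^2=\Lambda_\kappa\dim H_\kappa,$$

so $\phi(t,t')\ge1-\sqrt{\Lambda_\kappa}\,d(t,t')$.

The subspace $t'$ is the graph over $t$ of $\sqrt{1-s}\,Z_2Z_1^{-1}$, where $Z_1,Z_2$ are the blocks of $Z$ along $t$ and $t^\perp$. Since $\mathbb E\|Z_2Z_1^{-1}\|^{1/2}<\infty$ and $d$ is bounded, $\mathbb E\,d(t,t')\le c(1-s)^{1/4}$. Hence $m_\kappa(s)\ge1/2$ when $1-s\le c\Lambda_\kappa^{-2}$. The integral of $w$ over that range is at least $c/\Lambda_\kappa$, and (11) gives the second claim. ■

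If $p=1$, formula (9) gives $|\ell_\kappa|\asymp\kappa_1^{-\beta n/2}$. If $p=2$ and $\mathbb F=\mathbb R$, the factor $(-1/2)_{\kappa_2}$ never vanishes, and

$$|\ell_\kappa|\asymp\kappa_1^{-n/2}(1+\kappa_2)^{-n/2}.$$

In both cases, Lemma 8 and (a) show that $M$ is invertible.

In the remaining cases, let $j=3$ for $\mathbb F=\mathbb R$ and $j=2$ for $\mathbb F=\mathbb C$. Formula (9) contains the factor $(-1)_{\kappa_j}$, which vanishes when $\kappa_j\ge2$. By Lemma 8, every $u_t$ lies in the closed span of the components with $\kappa_j\le1$. Apply (b) to

$$P(x)=\prod_{i=1}^p\big(x_i^2-\rho_j^2\big)\big(x_i^2-(\rho_j+2)^2\big).$$

The resulting nonzero operator annihilates those components, so $M$ is degenerate.

### D. Spheres

The spectrum of $d^2$ on spheres and projective spaces has been studied in connection with multidimensional scaling; see [14] and its references. We include the estimate needed here.

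On $\mathbb S^m$, the variable $z=\sin^2(d/2)$ has the $\mathrm{Beta}(m/2,m/2)$ law. By (10), $d^2=\sum_{k\ge1}c_kz^k$ with $c_k\asymp k^{-3/2}$. Let $\phi_l$ be the zonal harmonic of degree $l\ge1$, equal to 1 at the pole. Rodrigues' formula gives

$$\int z^k\phi_l=(-1)^l\,\frac{(m/2)_k}{(m)_k}\prod_{j=0}^{l-1}\frac{k-j}{k+m+j}.$$

All nonzero contributions to $\mu_l$ have the same sign. For $k=l^2$, the product is bounded below by a positive constant. Thus $|\mu_l|\ge c\,l^{-m-3}$, and (a) applies. This completes the proof of Theorem 7. ■

## VI. Conclusions

For smooth embedded Gaussian models on spheres, $\mathrm{SO}(3)$, real and complex projective spaces and Grassmannians of real 2-planes, the leading term of the bounds in [1] is attained by randomized, exactly unbiased estimators. On products and on all other rotation groups and real or complex Grassmannians, the bound can generically be raised from order $\sigma^2$ to a constant. In the homogeneous cases, that constant is exact.

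The lower bounds are generic statements and do not decide any particular model; symmetric models can be exceptions. They also concern only very small bias, since Lemma 5 attains the CRB with bias of any fixed polynomial order. We have not classified all compact manifolds. In particular, the anchor-free space $\mathrm{SO}(3)^N/\mathrm{SO}(3)$ with $N\ge3$ is not covered.

## References

[1] N. Boumal, "On intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] S. T. Smith, "Covariance, subspace, and intrinsic Cramér-Rao bounds," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[3] H. Hendriks, "A Cramér-Rao type lower bound for estimators with values in a manifold," *J. Multivariate Anal.*, vol. 38, 1991.

[4] J. M. Oller and J. M. Corcuera, "Intrinsic analysis of statistical estimation," *Ann. Statist.*, vol. 23, 1995.

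[5] M. Amir and S. Ghosh, "On higher-order geometric refinements of classical covariance asymptotics: an approach via intrinsic and extrinsic information geometry," arXiv:2604.12725.

[6] A. Somekh-Baruch, A. Leshem and V. Saligrama, "On the non-existence of unbiased estimators in constrained estimation problems," arXiv:1609.07415.

[7] H. Do and A. Lozano, "Cramér-Rao bound for arbitrarily constrained sets," arXiv:2601.19539.

[8] T. Hotz and S. Huckemann, "Intrinsic means on the circle: uniqueness, locus and asymptotics," arXiv:1108.2141.

[9] T. Hotz, H. Le and A. T. A. Wood, "Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds," arXiv:2210.17191.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[11] S. Helgason, *Groups and Geometric Analysis*. Academic Press, 1984.

[12] G. Zhang, "Radon, cosine and sine transforms on Grassmannian manifolds," arXiv:0810.5257.

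[13] G. Ólafsson and A. Pasquale, "The $\mathrm{Cos}^\lambda$ and $\mathrm{Sin}^\lambda$ transforms as intertwining operators between generalized principal series representations of $\mathrm{SL}(n+1,\mathbb K)$," arXiv:1103.4557.

[14] T. Ma and E. Stepanov, "On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces," arXiv:2401.11571.
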